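\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\w}{{\bf w}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\calW}{{\mathscr W}}
\newcommand{\calK}{{\cal K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Worst-Case Loss of Time-Varying Model Averaging over Network Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-layer network vector autoregression can be forecast by averaging candidate models that each contain only some of the layers. Existing theory shows that estimated weights do as well as the best weights. We ask how well the best weights do. Suppose that the spillovers are non-negatively correlated and that the candidates share their own lags. For every list of candidates, the worst-case share of the spillover signal lost by the best average is exactly $(1-1/r)^2$ if $r\ge2$ and $(r-1)/4$ if $r\le2$, where $r$ is the fractional number of candidates needed to cover the layers. Fixed weights computed from the list alone attain this value, and the formula extends to spillovers of any sign. In positive systems, adding all submodels brings the value to $(1-1/r)^2$ for every $r$, provided that the weights adapt to the coefficients. When no regressor is compulsory and each of $M$ candidates may contain a given proportion, above one half, of the $K$ layers, the largest reduction that adaptive weights can achieve is of exact order $(\log M)/K$. Penalized time-varying model averaging reaches these limits asymptotically, with no restriction on $M$.
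\end{abstract}

\section{Introduction}\label{sec1}

The network vector autoregression (VAR) of \citet{ZPLLW17} explains each node of a large system by its own past, its covariates and the past average of its neighbours. Economic units usually have several kinds of neighbours. Countries, for example, are linked by production, finance, trade and politics. Each kind of link gives one layer of a multi-layer network, and a forecaster seldom knows which layers matter at a given date.

Model averaging is a standard response to such uncertainty \citep{H07,AL14}. It has been applied to competing spatial weight matrices \citep{ZY18} and extended to weights that change over time \citep{SHLWZ21,SHWZ23}. \citet{LSW26} develop penalized time-varying model averaging (PTVMA) for multi-layer network VARs. In their simulations and their inflation study, every candidate contains a single layer, and the average is relied on to assemble the layers. They prove that the loss of PTVMA is asymptotically equivalent to that of the best convex combination of the candidates. This leaves open the size of the latter loss, which enters their theory only through the assumption that it is not too small. How much of a multi-layer spillover can be recovered by averaging models that each see only part of the network? And does the guarantee improve when the weights follow the coefficients over time?

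Three lines of work are close to these questions. \citet{PY22} and \citet{CY26} compare the best average with the best single model, for nested and non-nested lists respectively. The second paper also studies how much of the all-subset gain a small list retains. Their benchmark is model selection, whereas ours is the true model. \citet{EGT13} and \citet{LJB20} analyse equal-weight averages over subsets of a given size and relate them to shrinkage. The closest results concern robust forecast aggregation. For $K$ experts whose signals satisfy a projective substitutes condition, \citet{NR22} show that the simple average recovers a share of at least about $1.866/K$ of the signal. Using independent Gaussian signals, they show that no prior-free rule can guarantee more than $1-(1-1/K)^2$. \citet{FMNW25} treat overlapping sets of independent signals and name correlated signals as an open direction. Our setting is linear, but the layers may be correlated, the candidates may overlap in any pattern, and no substitutes condition is imposed.

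In this paper, we first find the exact worst-case loss for every list of candidates that share their own lags and covariates. It depends on the list only through the fractional covering number $r$, and its form changes at $r=2$. With non-negatively correlated spillovers and $r\ge2$, averaging squares the worst-case loss $1-1/r$ of model selection. For $r<2$ the loss is $(r-1)/4$, which is larger than that square. The own lag can act as a proxy for the omitted layers in all candidates at once, and the resulting common error cannot be averaged out. In both regimes, fixed weights have the same guarantee as the best time-varying weights.

We then ask what it takes to remove the excess when $r<2$. Adding the submodels of the candidates removes it, although no submodel fits better than its parent. This works only with weights that adapt to the coefficients. We also optimize over all lists of $M$ candidates of bounded size and show that the attainable reduction is of order $(\log M)/K$. A non-vanishing reduction is thus possible exactly when the number of candidates is exponential in the number of layers.

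Several ingredients of the proofs are classical. The upper bound uses inverse-probability weights \citep{HT52}, in the manner of Maurey's sampling argument \citep{P81} and of the stable decompositions of \citet{L88}, together with the ambiguity decomposition of \citet{KV95}. The lower bounds use the fact that restricted least-squares fits lie on an ellipsoid \citep{CL76}. The result on submodels rests on the representation of ridge regression as an average of subset regressions, due to \citet{LC76}.

Section \ref{sec2} sets out the model and the loss. Section \ref{sec3} contains the worst-case results, and Section \ref{sec4} carries them over to estimated coefficients and weights. Section \ref{sec5} gives examples and Section \ref{sec6} concludes. The proofs are in the appendix.

\section{Model and methodology}\label{sec2}

This section defines the data generating process, the loss of an average, and the two indices that govern this loss.

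\subsection{Time-varying multi-layer network VAR}

There are $N$ nodes and $K$ layers. Layer $k$ is a binary adjacency matrix with zero diagonal and no zero row, and $(\widetilde\omega^{(k)}_{ij})$ is its row-normalized version. Following \citet{LSW26}, let
\begin{equation}\label{model}
y_{i,t}=\sum_{k=1}^K\beta_{tk}\sum_{j\ne i}\widetilde\omega^{(k)}_{ij}y_{j,t-1}+\sum_{p=1}^P\alpha_{tp}y_{i,t-p}+\sum_{q=1}^Q\gamma_{tq}X_{i,q}+\epsilon_{i,t},\qquad t\in\mathbb Z .
\end{equation}
The covariates are non-random and the $\gamma_{tq}$ are bounded. The error vectors $\epsilon_t$ are independent over time, with mean zero and bounded second moments. We assume that $\sup_t(\sum_k|\beta_{tk}|+\sum_p|\alpha_{tp}|)<1$, so that (\ref{model}) has a unique solution bounded in $L^2$. Any such specification is called a \emph{system}. A system is \emph{positive} if all $\beta_{tk}$, $\alpha_{tp}$, $\gamma_{tq}X_{i,q}$ and $\Cov(\epsilon_{i,t},\epsilon_{j,t})$ are non-negative.

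Write (\ref{model}) as $\Y_t=\Z_{t-1}\theta_t+\epsilon_t$, where $\Z_{t-1}$ has $D=K+P+Q$ columns $z_1,\ldots,z_D$. The first $K$ columns belong to the layers. The others, indexed by ${\cal C}=\{K+1,\ldots,D\}$, are called controls. For random $N$-vectors put $\ip{U}{V}=N^{-1}\E[U^\top V]$ and $\|U\|^2=\ip UU$. The Euclidean norm is written $|\cdot|$. At time $t$, define
\[
v_j=\theta_{tj}z_j,\qquad \mu_t=\sum_{j=1}^Dv_j,\qquad \nu_t=\sum_{k=1}^Kv_k,\qquad G_{jl}=\ip{v_j}{v_l}.
\]
Thus $\mu_t$ is the conditional mean and $\nu_t$ is the total spillover. In a positive system, each $y_{i,t}$ is a non-negative constant plus a combination of errors with non-negative coefficients. Hence $G_{jl}\ge0$ for all $j,l\le D$.

\subsection{Candidate models and the loss of an average}

A candidate is a set $A\subseteq\{1,\ldots,D\}$. Its pseudo-true fit is the orthogonal projection $\Pi_A\mu_t$ of $\mu_t$ on the span of $\{z_j:j\in A\}$, with $\Pi_\emptyset=0$. For a list $A_1,\ldots,A_M$ and weights $\w=(w^1,\ldots,w^M)$ in the unit simplex $\calW$, let
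\[
\ell_t(\w)=\Big\|\mu_t-\sum_{m=1}^Mw^m\Pi_{A_m}\mu_t\Big\|^2,\qquad R_t(\w)=\frac{\ell_t(\w)}{\|\nu_t\|^2}.
\]
The loss $\ell_t(\w)$ is the excess mean squared prediction error per node over the true model, and $R_t(\w)$ expresses it as a share of the spillover signal. Whenever $R_t$ is used, we assume that $\nu_t\neq0$.

We compare three uses of a list. The best single candidate has relative loss $R_t^{\rm sel}$, the minimum of $R_t$ over the vertices of $\calW$. The best \emph{adaptive} weights, which may depend on the system and the date, have relative loss $R_t^{\rm av}=\min_{\w\in\calW}R_t(\w)$. This is the target of time-varying model averaging. \emph{Fixed} weights depend on the list only.

A \emph{layer list} has $A_m=S_m\cup{\cal C}$, where the $S_m$ are proper subsets of $\{1,\ldots,K\}$ and every layer belongs to at least one of them. Let $\pi_k(\w)=\sum_{m:k\in S_m}w^m$, and define $r>1$ by
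\begin{equation}\label{cover}
\frac1r=\max_{\w\in\calW}\min_k\pi_k(\w)=\min_{a}\max_m\sum_{k\in S_m}a_k ,
\end{equation}
where $a$ ranges over probability vectors on the layers. The second equality is the minimax theorem, and $r$ is the \emph{fractional covering number} of the list \citep{Lo75}. Let $\w^\circ$ attain the maximum. If the $S_m$ partition the layers, then $r=M$ and $\w^\circ$ is uniform.

Spillovers from different layers may offset each other. We measure this by the \emph{cancellation index}
\begin{equation}\label{index}
\Lambda_t=\frac{1}{\|\nu_t\|^2}\min\Big\{\sum_{k=1}^Kd_k:\ \Big\|\sum_{k=1}^Kc_kv_k\Big\|^2\le\sum_{k=1}^Kd_kc_k^2\ \text{ for all }c\in\mathbb R^K\Big\}.
\end{equation}
Taking $c_k\equiv1$ shows that $\Lambda_t\ge1$. The choice $d_k=\sum_{l\le K}|G_{kl}|$ is always feasible. Therefore $\Lambda_t=1$ whenever the spillovers are non-negatively correlated, in the sense that $G_{kl}\ge0$ for $k,l\le K$. This covers all positive systems. It also covers all non-negative series with $\beta_{tk}\ge0$, whatever the signs of the other coefficients.

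\section{Worst-case theory}\label{sec3}

Section \ref{sec3.1} treats a given layer list, Section \ref{sec3.2} adds its submodels, and Section \ref{sec3.3} optimizes over lists. Suprema over systems run over $N$, the networks, the coefficients, the covariates, the errors and the date, with $K$, $P$ and $Q$ held fixed.

\subsection{A given list of candidates}\label{sec3.1}

Define the continuous increasing function
\[
\psi(x)=\begin{cases}x/4,&0\le x\le1,\\ x^2/(1+x)^2,&x\ge1.\end{cases}
\]

\begin{theorem}\label{thm1}
For any layer list, any system and any date, with $x=\Lambda_t(r-1)$,
\[
R_t^{\rm sel}\le\frac{x}{1+x}\qquad\text{and}\qquad (R_t^{\rm sel})^2\le R_t^{\rm av}\le R_t(\w^\circ)\le\psi(x).
\]
\end{theorem}

\begin{remark}
The lower bound says that averaging can at best square the relative loss of selection. In particular, an average of candidates that all miss $\mu_t$ also misses it. The upper bounds place no condition on the controls. A lag or covariate that is absent from some candidates can be counted as a further layer.
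\end{remark}

Both upper bounds are sharp for every list.

\begin{theorem}\label{thm2}
Let $P\ge1$, $\Lambda\ge1$ and $x=\Lambda(r-1)$. For any layer list, with suprema over systems satisfying $\Lambda_t\le\Lambda$,
\[
\sup R_t^{\rm sel}=\frac{x}{1+x},\qquad \sup R_t^{\rm av}=\sup R_t(\w^\circ)=\psi(x).
\]
For $\Lambda=1$, these values are approached by positive systems with constant coefficients and i.i.d.\ standard normal errors. Hence, over positive systems,
\begin{equation}\label{main}
\sup R_t^{\rm sel}=1-\frac1r,\qquad \sup R_t^{\rm av}=\begin{cases}(r-1)/4,&r\le2,\\ (1-1/r)^2,&r\ge2.\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
In the least favourable positive system, many nodes follow a few independent sources, with one source for each layer. For $r\ge2$ the sources are close to white noise. For a single-layer list, this is the independent-signal example of \citet{NR22}. For $r<2$ the sources are just persistent enough for the own lags to explain a share $2-r$ of the spillover, although the true own-lag coefficients are zero. Equality of the worst cases does not make adaptation useless in a given system. If only one layer is active at time $t$, then $R_t^{\rm av}=0$.
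\end{remark}

\begin{remark}
One could divide instead by the loss $\|\nu_t-\Pi_{\cal C}\nu_t\|^2$ of the model with no network. Theorem \ref{thm1} still holds if $\Lambda_t$ is computed from the vectors $v_k-\Pi_{\cal C}v_k$, because this substitution leaves every candidate's residual unchanged. Positivity alone gives no guarantee on that scale: the proof of Theorem \ref{thm2} shows that the ratio can approach one.
\end{remark}

\subsection{Adding submodels}\label{sec3.2}

The \emph{enlarged list} consists of all subsets of the sets $S_m\cup{\cal C}$. Its members may drop layers, own lags and covariates. Enlargement does not change $R_t^{\rm sel}$.

\begin{theorem}\label{thm3}
Consider the enlargement of any layer list.

(i) For every positive system and every date, there are weights whose averaged fit is $\mu_t-(1-1/r)\nu_t$.

(ii) If $P\ge1$, then, with suprema over positive systems,
\[
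\sup\,\min_{\w}R_t(\w)=(1-1/r)^2,\qquad \min_{\w}\,\sup R_t(\w)=\psi(r-1).
\]
\end{theorem}

\begin{remark}
The average in (i) has the true momentum and nodal effects, and it multiplies every spillover coefficient by the same factor $1/r$. The two values in (ii) differ exactly when $r<2$. Their ratio is then $r^2/\{4(r-1)\}$, which is unbounded as $r\to1$.
\end{remark}

\subsection{The number of candidates}\label{sec3.3}

The enlarged list is very long. One might hope that a short list would do as well once no own lag is forced into the candidates. To examine this, let $P=Q=0$ and allow each candidate at most $J$ layers, where $1\le J<K$. Define
\[
V(K,J,M)=\min_{\substack{\text{lists of at most}\\ M\text{ candidates}}}\sup\,\min_{\w}R_t(\w),\qquad
V^{\rm fix}(K,J)=\inf_{\text{all lists},\ \w}\ \sup R_t(\w),
\]
with suprema over positive systems. A natural reference is the list of the $K$ cyclic windows of $J$ consecutive layers, with equal weights. It has $r=K/J$. By Theorem \ref{thm1}, it guarantees $(K-J)/(4J)$ when $J\ge K/2$.

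\begin{theorem}\label{thm4}
(i) For all $J$, $V(K,J,2^K)=(1-J/K)^2$. If $J\le K/2$ and $M\ge K$, then $V(K,J,M)=V^{\rm fix}(K,J)=(1-J/K)^2$.

(ii) Let $0<\delta<1/4$. There are constants $c,C>0$, depending only on $\delta$, such that if $K\ge C$, $1/2+\delta\le J/K\le1-\delta$ and $K^{10}\le M\le2^K$, then
\begin{align}
c\,\frac{\log M}{K}\ \le\ &\frac{K-J}{4J}-V(K,J,M)\ \le\ C\,\frac{\log M}{K},\label{gain}\\
0\ \le\ &\frac{K-J}{4J}-V^{\rm fix}(K,J)\ \le\ C\,\frac{\log K}{K}.\label{nogain}
\end{align}
The right-hand inequality in (\ref{gain}) holds for every $M\ge2$.
\end{theorem}

\begin{remark}
In the regime of (ii), adaptive weights improve on the cyclic list by a non-vanishing amount if and only if $\log M$ is of order $K$. Fixed weights never do. The reason is that every list has a set of $O(\log M)$ layers that meets all its large candidates. If these layers transmit nothing but are correlated with the total spillover, they play the part of the own lag in Theorem \ref{thm2}. A long random list lets the weights avoid any such set of comparable size.
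\end{remark}

\section{Asymptotic theory for estimated weights}\label{sec4}

We now show that the values above describe the procedure of \citet{LSW26}. Take any list $A_1,\ldots,A_M$ and a sample of length $T$. Put $\calK_{s,t}=\calK((s-t)/(Th))$ for a kernel $\calK$ and a bandwidth $h$. The local linear estimator $\widehat\theta_t^{(m)}$ is the component $\vartheta_0$ of the minimizer of
\[
\sum_{s=1}^T\calK_{s,t}\Big|\Y_s-\Z_{s-1}\Big(\vartheta_0+\frac{s-t}{Th}\vartheta_1\Big)\Big|^2
\]
over $\vartheta_0,\vartheta_1\in\mathbb R^D$ supported on $A_m$. Let $\widehat\theta_t(\w)=\sum_mw^m\widehat\theta_t^{(m)}$. The PTVMA weights $\widehat\w_t$ minimize
\begin{equation}\label{ptvma}
\sum_{s=1}^T\calK_{s,t}\big|\Y_s-\Z_{s-1}\widehat\theta_s(\w)\big|^2+\lambda\sum_{m=1}^Mw^m|A_m|
\end{equation}
over $\calW$, where $\lambda\ge0$. With $n_t=N\sum_{s=1}^T\calK_{s,t}$ and $\Sigma_t=N^{-1}\E[\Z_{t-1}^\top\Z_{t-1}]$, define
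\begin{align*}
L_t(\w)&=n_t^{-1}\sum_{s=1}^T\calK_{s,t}\big|\mu_s-\Z_{s-1}\widehat\theta_s(\w)\big|^2,\\
L_t^{\rm out}(\w)&=\big(\theta_{t+1}-\widehat\theta_t(\w)\big)^\top\Sigma_{t+1}\big(\theta_{t+1}-\widehat\theta_t(\w)\big).
\end{align*}
The first is the in-sample loss. At $t=T$, the second is the excess one-step forecast risk on an independent copy of the process.

\begin{assumption}\label{a1}
(i) $P$ and $Q$ are fixed, and $\theta_t=\theta(t/T)$, where $\theta(\cdot)$ is $C_0$-Lipschitz on $\mathbb R$ in the $\ell_1$ norm. Moreover, $\sum_k|\beta_{tk}|+\sum_p|\alpha_{tp}|\le\varrho<1$, $\sum_q|\gamma_{tq}|\le C_0$ and $|X_{i,q}|\le C_0$.

(ii) $\epsilon_{i,t}=\sigma_i(t/T)u_{i,t}$, where the $\sigma_i$ are $C_0$-Lipschitz and bounded by $C_0$, and the $u_{i,t}$ are i.i.d.\ with mean zero and fourth moment at most $C_0$.
\end{assumption}

\begin{assumption}\label{a2}
(i) $\lambda_{\min}(\Sigma_t)\ge\kappa>0$ at the date considered.

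(ii) $\calK$ is non-negative, symmetric, Lipschitz on $[-1,1]$, zero outside this interval and not identically zero.

(iii) $\zeta=D^{3/2}\{h+(Th)^{-1/2}\}\to0$.
\end{assumption}

The constants $C_0$, $\varrho$ and $\kappa$ do not depend on $T$. The numbers $N$, $K$ and $M$ may diverge.

\begin{theorem}\label{thm5}
Under Assumptions \ref{a1} and \ref{a2}, for any sequence of dates with $1\le t\le T$,
\[
\sup_{\w\in\calW}|L_t(\w)-\ell_t(\w)|+\sup_{\w\in\calW}|L^{\rm out}_t(\w)-\ell_t(\w)|=O_P(\zeta)
\]
and
\[
\ell_t(\widehat\w_t)=\min_{\w\in\calW}\ell_t(\w)+O_P\big(\zeta+\lambda D/(NTh)\big).
\]
\end{theorem}

\begin{remark}
If $\lambda D=o(NTh)$ and $\|\nu_t\|$ is bounded away from zero, both losses of PTVMA equal $\|\nu_t\|^2\{R_t^{\rm av}+o_P(1)\}$. The first statement is uniform in $\w$, so no other data-driven choice of weights in $\calW$ does better in the limit. The theorem does not restrict $M$, and thus applies to the long lists of Theorems \ref{thm3} and \ref{thm4}. Its rate makes no use of cross-sectional averaging and is not claimed to be optimal.
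\end{remark}

\section{Examples}\label{sec5}

Table \ref{tab} evaluates (\ref{main}) and Theorem \ref{thm3} for lists of all subsets of a given size. The entries are exact values. The rows with one layer out of four and one out of ten have the shape of the lists in the inflation study of \citet{LSW26}. Such lists are guaranteed to recover only $43.75\%$ and $19\%$ of the spillover signal, however the weights move.

\begin{table}[ht]
\centering
\caption{Worst-case share of the spillover lost in positive systems with $P\ge1$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Layers per & & & Averaging, & With submodels,\\
candidate & $r$ & Selection & fixed or adaptive & adaptive\\
\midrule
1 of 2 & 2 & 1/2 & 1/4 & 1/4\\
1 of 4 & 4 & 3/4 & 9/16 & 9/16\\
1 of 10 & 10 & 9/10 & 81/100 & 81/100\\
2 of 3 & 3/2 & 1/3 & 1/8 & 1/9\\
3 of 4 & 4/3 & 1/4 & 1/12 & 1/16\\
9 of 10 & 10/9 & 1/10 & 1/36 & 1/100\\
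\bottomrule
\end{tabular}
\end{table}

The case of two layers out of three shows the role of the own lag. Let $v_1,v_2,v_3$ be orthogonal with squared norm $1/3$, and let $\mu=\nu$ be their sum. Let the own lag be proportional to $\nu+z$, where $z$ is a unit vector orthogonal to the $v_k$. The candidate that omits layer $k$ has residual $(3v_k-z)/4$ and loss $1/4$. The three residuals share the term $-z/4$, and their average $(\nu-z)/4$ has loss $1/8$. Dropping the own lag raises the loss of each candidate to $1/3$, but lowers the loss of the average to $1/9$.

\section{Conclusion}\label{sec6}

For candidates that share their own lags, the worst-case loss of averaging over network layers is determined by the fractional covering number of the list and the cancellation index of the spillovers. Fixed weights attain it. In positive systems, adaptive weights improve on it once submodels are allowed, provided that every layer can be covered by more than half of the total weight. With many layers, a non-vanishing improvement requires exponentially many candidates. These results concern approximation error, which persists as the sample grows. In short samples, the smaller variance of an average may outweigh it. The exact constants in (\ref{gain}) remain open.

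\appendix
\section{Proofs of theorems}

Until the proof of Theorem \ref{thm5}, we omit the date from $\mu$, $\nu$ and $R$. We begin with three lemmas.

\begin{lemma}\label{lem1}
Let $V_1,\ldots,V_M$ be finite-dimensional subspaces of an inner product space, and let $e_m$ be the residual of a vector $y$ after projection on $V_m$. For $\w\in\calW$, put $\bar e=\sum_mw^me_m$ and $\bar\ell=\sum_mw^m\|e_m\|^2$.

(i) If $y-y_0\in V_m$, then $\ip{e_m}{y_0}=\|e_m\|^2$. If this holds for every $m$, then $\bar\ell\le\|\bar e\|\,\|y_0\|$.

(ii) Let $\|y\|=1$. Suppose that $f_m\in V_m$, $\sum_mw^mf_m=y$ and $\sum_mw^m\|f_m-y\|^2\le x$. Then $\bar\ell\le x/(1+x)$ and $\|\bar e\|^2\le\psi(x)\le x/4$.
\end{lemma}

\begin{proof}
Part (i) holds because $e_m\perp V_m$ and $y_0-e_m\in V_m$, so that $\bar\ell=\ip{\bar e}{y_0}$.

For (ii), we may assume by continuity that $x>0$. Since $e_m\perp f_m$ and $\sum_mw^m(y-f_m)=0$,
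\[
\bar\ell=\sum_mw^m\ip{e_m}{y-f_m}=\sum_mw^m\ip{e_m-\bar e}{y-f_m}.
\]
We have $\sum_mw^m\|e_m-\bar e\|^2=\bar\ell-\|\bar e\|^2$. The Cauchy--Schwarz inequality therefore gives $\bar\ell^2\le x(\bar\ell-\|\bar e\|^2)$. Together with (i) for $y_0=y$, this yields
\[
\bar\ell^2\le\|\bar e\|^2\le\bar\ell-\bar\ell^2/x .
\]
Comparing the outer terms gives $\bar\ell\le x/(1+x)$. On that range, the right-hand side is largest at $\bar\ell=x/2$ if $x\le1$, and at $\bar\ell=x/(1+x)$ if $x\ge1$. The maximum is $\psi(x)$. Finally, $\psi(x)\le x/4$ because $(1+x)^2\ge4x$.
\end{proof}

\begin{lemma}\label{lem2}
Let $(\xi,U)$ be jointly Gaussian with $\Var(\xi\mid U)=I-(1-\sigma)bb^\top$, where $|b|=1$ and $0<\sigma\le1$. Then $\Var(b^\top\xi\mid U)=\sigma$. If $r>1$ and $\sum_{k\in S}b_k^2\le1/r$, then
\[
\Var(b^\top\xi\mid U,\xi_S)\ge\frac{r-1}{1+(r-1)/\sigma}.
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Given $U$, the precision matrix of $\xi$ is $I+(\sigma^{-1}-1)bb^\top$. Given also $\xi_S$, the precision matrix of $\xi_{S^c}$ is the corresponding principal submatrix. With $q=|b_{S^c}|^2$, the conditional variance is thus $q/\{1+(\sigma^{-1}-1)q\}$. This increases in $q$, and $q\ge1-1/r$.
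\end{proof}

\begin{lemma}\label{lem3}
If $G_{jl}\ge0$ for all $j,l\le D$, then, for every $A$, the vector $\mu_A=\sum_{j\in A}v_j$ lies in the convex hull of $\{\Pi_B\mu:B\subseteq A\}$.
\end{lemma}

\begin{proof}
Let $\mathsf V_B$ be the map $c\mapsto\sum_{j\in B}c_jv_j$, and let $G_B=\mathsf V_B^*\mathsf V_B$. We first derive the identity of \citet{LC76} in a form that allows $G_A$ to be singular. Let $\Delta$ be a diagonal matrix indexed by $A$, with positive entries $\Delta_j$. Every square matrix $X$ of the same size satisfies
\[
\det(X+\Delta)=\sum_{B\subseteq A}\det(X_B)\prod_{j\in A\setminus B}\Delta_j .
\]
Differentiating in $X$ gives the same expansion for the adjugate, with each ${\rm adj}(X_B)$ padded with zeros. If $G_B$ is singular, then $G_B\,{\rm adj}(G_B)=0$, and hence $\mathsf V_B\,{\rm adj}(G_B)=0$. Otherwise the $v_j$ with $j\in B$ are non-zero multiples of the $z_j$, and $\mathsf V_B\,{\rm adj}(G_B)\mathsf V_B^*=\det(G_B)\Pi_B$. It follows that
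\begin{equation}\label{ridge}
\mathsf V_A(G_A+\Delta)^{-1}\mathsf V_A^*\mu=\sum_{B\subseteq A}\frac{\det(G_B)\prod_{j\in A\setminus B}\Delta_j}{\det(G_A+\Delta)}\,\Pi_B\mu ,
\end{equation}
which is a convex combination.

Now take $\Delta_j=\eta+\sum_{l\notin A}G_{jl}$ with $\eta>0$. Then $\mathsf V_A^*\mu=(G_A+\Delta){\bf1}-\eta{\bf1}$, so the left-hand side of (\ref{ridge}) is $\mu_A-\eta\mathsf V_A(G_A+\Delta)^{-1}{\bf1}$. The squared norm of the last term is at most $\eta^2{\bf1}^\top(G_A+\Delta)^{-1}{\bf1}\le\eta|A|$. Let $\eta\to0$ and use that the convex hull is closed.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Rescale so that $\|\nu\|=1$. Every candidate contains the controls, so its residual is $e_m=\nu-\Pi_{A_m}\nu$. Lemma \ref{lem1}(i) with $y=y_0=\nu$ gives $R(\w)\ge(R^{\rm sel})^2$ for all $\w$.

Suppose that $\pi_k=\pi_k(\w)>0$ for all $k$, and let $\pi_{kl}$ be the total weight of the candidates that contain both $k$ and $l$. Put $f_m=\sum_{k\in S_m}v_k/\pi_k$. Then $\sum_mw^mf_m=\nu$. For any $d$ that is feasible in (\ref{index}),
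\begin{equation}\label{ht}
x(\w):=\sum_mw^m\|f_m-\nu\|^2=\sum_{k,l\le K}G_{kl}\Big(\frac{\pi_{kl}}{\pi_k\pi_l}-1\Big)\le\sum_{k\le K}d_k\Big(\frac1{\pi_k}-1\Big).
\end{equation}
The inequality follows by applying the constraint in (\ref{index}) to $c_k=I\{k\in S_m\}/\pi_k-1$ and averaging over $m$. For $\w=\w^\circ$ we have $\pi_k\ge1/r$, so $x(\w^\circ)\le\Lambda_t(r-1)$. Lemma \ref{lem1}(ii) and $R^{\rm sel}\le\bar\ell$ complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
The upper bounds follow from Theorem \ref{thm1}. For the lower bounds, let $a$ attain the minimum in (\ref{cover}), and put $b_k=\sqrt{a_k}$. Fix $\phi\in(0,1)$ and set
\[
\beta_k=\phi\,b_k\Big/\sum_lb_l,\qquad \alpha_p=\gamma_q=0,\qquad \Omega=I-(1-1/\Lambda)bb^\top .
\]
The nodes consist of $K$ source pairs and $n$ followers. In every layer, the two members of a pair follow only each other. In layer $k$, every follower follows the two members of pair $k$. The errors are Gaussian and i.i.d.\ over time. Those of the first members of the pairs, those of the second members and those of the followers form three independent vectors, with covariance matrices $\Omega$, $\Omega$ and $I_n$. For $\Lambda=1$, the system is positive and the errors are i.i.d.\ standard normal.

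Let $F_t\in\mathbb R^K$ collect the means of the pairs. Then $F_t$ is a first-order autoregression with scalar coefficient $\phi$, and $\Var(F_t)=\Omega/\{2(1-\phi^2)\}$. Each follower satisfies $y_{i,t}=\beta^\top F_{t-1}+\epsilon_{i,t}$.

We first check that $\Lambda_t\le\Lambda$. The followers contribute to $(G_{kl})_{k,l\le K}$ a positive multiple of ${\rm diag}(a)-(1-1/\Lambda)aa^\top$. This matrix is dominated by ${\rm diag}(a)$, which has trace one, and its entries sum to $1/\Lambda$. The sources contribute a positive multiple of $\beta\beta^\top$. This matrix is dominated by $\phi\,{\rm diag}(\beta)$, which has trace $\phi^2$, and its entries sum to $\phi^2$. Adding the two diagonal bounds gives a feasible $d$ with $\sum_kd_k\le\Lambda\|\nu\|^2$.

The process has mean zero, so the covariates are orthogonal to $\nu$ and to all other regressors and can be ignored. As $n\to\infty$, the Gram matrix of the remaining regressors tends to the covariance matrix of $(F_{t-1},U)$, where $U=(y_{i,t-1},\ldots,y_{i,t-P})$ belongs to one follower. This limit is non-singular, because $\Omega$ is non-singular and each own lag contains a separate independent error. Hence $R(\w)$ converges uniformly in $\w$, and it suffices to compute in the limit.

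Put $\xi=\{2(1-\phi^2)\}^{1/2}F_{t-1}$. Up to a scale factor, $\nu$ is $b^\top\xi$, which has variance $1/\Lambda$. The vector $\Cov(F_{t-1},y_{i,t-p})=\phi^p\Var(F_t)\beta$ is proportional to $b$ for every $p$. Therefore
\[
\Var(\xi\mid U)=I-(1-\sigma)bb^\top,\qquad \sigma=(1-\rho)/\Lambda,
\]
where $\rho\in(0,1)$ is the squared multiple correlation of $b^\top\xi$ with $U$. It is continuous in $\phi$. As $\phi\to0$ we have $\rho\to0$, since $\Var(U)\succeq I$ and $\Cov(\xi,U)\to0$. Using the first lag alone gives
\[
\rho\ge\phi^2\,\frac{\Var(\beta^\top F_t)}{1+\Var(\beta^\top F_t)},
\]
which tends to one as $\phi\to1$. Hence $\tau=x/(1-\rho)$ takes every value in $(x,\infty)$.

Lemma \ref{lem2} gives $R^{\rm sel}\ge x/(1+\tau)$. Apply Lemma \ref{lem1}(i) with $y=\nu$ and $y_0=\nu-\Pi_{\cal C}\nu$, for which $\|y_0\|^2/\|\nu\|^2=x/\tau$. For every $\w$,
\begin{equation}\label{low}
R(\w)\ge\Big(\frac{x}{1+\tau}\Big)^2\frac{\tau}{x}=\frac{x\tau}{(1+\tau)^2}.
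\end{equation}
Letting $\tau\downarrow x$ proves the claim for selection, and also the claim for averaging when $x\ge1$. When $x<1$, take $\tau=1$. Note also that (\ref{low}) gives $\ell_t(\w)/\|y_0\|^2\ge\tau^2/(1+\tau)^2$, which tends to one as $\phi\to1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
(i) Draw $m$ from $\w^\circ$. Keep all controls, and keep each $k\in S_m$ with probability $1/\{r\pi_k(\w^\circ)\}\le1$. The resulting random set $A$ contains each layer with probability exactly $1/r$. The mean of $\mu_A$ over this randomization is therefore $\mu-(1-1/r)\nu$. By Lemma \ref{lem3}, each $\mu_A$ is an average of fits from the enlarged list. So is their mean.

(ii) Part (i) gives $\min_\w R(\w)\le(1-1/r)^2$. In the systems of the previous proof with $\Lambda=1$, we have $\mu=\nu$. Lemma \ref{lem1}(i) then gives $R(\w)\ge(R^{\rm sel})^2$ for the enlarged list too. Since $R^{\rm sel}$ approaches $1-1/r$ in those systems, the first equality follows.

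For the second equality, $\w^\circ$ guarantees $\psi(r-1)$. Consider any other fixed $\w$. Suppose first that every candidate with positive weight contains ${\cal C}$. The layer sets $S$ of these candidates satisfy $\sum_{k\in S}a_k\le1/r$, which is all that the proof of (\ref{low}) used. Hence $\sup R(\w)\ge\psi(r-1)$.

Suppose instead that a candidate $A$ with weight $w^A>0$ omits a control $j$. Take $N>K+Q$, and let node $i$ follow node $i+k$ modulo $N$ in layer $k$. Let $X_{i,q}=I\{i=q\}$, and let the errors be i.i.d.\ standard normal. Set $\theta_j=1/2$, $\beta_1=\eta\in(0,1/2)$ and all other coefficients to zero. At $\eta=0$ the nodes are independent and the $D$ regressors are linearly independent. By continuity, $\|\mu-\Pi_A\mu\|$ has a positive limit as $\eta\to0$. Lemma \ref{lem1}(i) with $y=y_0=\mu$ gives
\[
\ell_t(\w)^{1/2}\ge w^A\|\mu-\Pi_A\mu\|^2/\|\mu\| ,
\]
which stays away from zero, while $\|\nu\|\to0$. Hence $\sup R(\w)=\infty$.
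\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm4}]
The lower bounds on the loss use the following systems. Nodes are residues modulo a large $N$, and in layer $k$ node $i$ follows the nodes $i+I_k$, for a set $I_k$ of non-zero residues. The errors are i.i.d.\ standard normal. \emph{Active} layers have coefficient $\eta$, the others have coefficient zero, and $\eta\downarrow0$. In the limit, the Gram matrix is that of the means of i.i.d.\ standard normal variables over the sets $I_k$. In each use below, the distinct means are linearly independent, so $R(\w)$ converges uniformly in $\w$.

\emph{Part (i).} Let all layers be active and let the $I_k$ be distinct singletons. In the limit, every candidate has relative loss at least $1-J/K$. Lemma \ref{lem1}(i) gives $R(\w)\ge(1-J/K)^2$ for every list and every $\w$. The matching upper bounds follow from Theorems \ref{thm1} and \ref{thm3}(i), applied to the cyclic list. The cyclic list also gives the left-hand inequality in (\ref{nogain}).

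\emph{Part (ii): lower bounds on the loss.} Let $H$ be a set of $n$ layers, with $1\le n<K-J$. Put $K'=K-n$ and $x=K'/J-1\in(0,1)$. The layers outside $H$ are active, with disjoint sets $I_k$ of size $2J-K'$. The layers in $H$ are inactive and share one set, formed by the union of the active sets and $K'(K'-J)$ further residues. This set has $K'J$ elements. Denote its regressor by $U$.

In the limit, the standardized active regressors $\xi$ are independent, and we may take $\nu=b^\top\xi$ with $b={\bf1}/\sqrt{K'}$. The vector $\Cov(\xi,U)$ is proportional to $b$. The squared correlation of $\nu$ and $U$ is $K'(2J-K')/(K'J)=1-x$. Thus $\Var(\xi\mid U)=I-(1-x)bb^\top$. Let $y_0$ be the residual of $\nu$ on $U$, so that $\|y_0\|^2=x$ and $\Cov(\xi,y_0)=xb$. Write $e_S$ for the residual of candidate $S$.

If $S$ meets $H$, Lemmas \ref{lem1}(i) and \ref{lem2}, with $r=K'/J$ and $\sigma=x$, give $\ip{e_S}{y_0}=\|e_S\|^2\ge x/2$. If $S$ avoids $H$, then $e_S=\sum_{k\notin S\cup H}b_k\xi_k$ and $\ip{e_S}{y_0}=x(1-|S|/K')$. This is non-negative, and it is at least $x/2$ when $|S|\le K'/2$. Call $S$ \emph{exceptional} if it avoids $H$ and $|S|>K'/2$. Let $w_H$ be the total weight of the exceptional candidates. The Cauchy--Schwarz inequality gives
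\begin{equation}\label{proxy}
R(\w)\ge\frac{\{(1-w_H)x/2\}^2}{x}=(1-w_H)^2\,\frac{K-J-n}{4J}.
\end{equation}

Now choose $H$ uniformly at random. Since $K'/2>K/4$, a given candidate is exceptional with probability at most $(3/4)^n$. If $n=\lfloor\log_{4/3}M\rfloor+1$, some $H$ leaves no exceptional candidate, and so
\[
V(K,J,M)\ge\frac{K-J-n}{4J}.
\]
This bound is trivial if $n\ge K-J$, and it proves the right-hand inequality in (\ref{gain}) for all $M\ge2$. For fixed weights on any list, take $n=\lceil\log_{4/3}K\rceil$. Some $H$ then has $w_H\le1/K$, and (\ref{proxy}) proves the right-hand inequality in (\ref{nogain}).

\emph{Part (ii): construction of a list.} Put $\pi=J/K$, $r=1/\pi$ and $n=\lfloor\delta^3\log M\rfloor\le\delta^3K$. Draw $M$ independent uniform $J$-subsets of the layers. A single draw avoids a given set $H$ with $|H|\le n$ with probability at least $(\delta/2)^n\ge M^{-1/4}$.

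Consider the events that a draw avoids $H$, that it avoids $H$ and contains $k$, and that it contains $k$ and $l$. There are at most $4^K$ such events. By Hoeffding's inequality, the probability that some empirical frequency differs from its mean by more than $(K/M)^{1/2}$ is at most $2\cdot4^Ke^{-2K}<1$. Fix a list for which this does not happen. Let $\w^H$ be uniform on the draws that avoid $H$. Since $(K/M)^{1/2}M^{1/4}\le K^{-2}$, we have, uniformly in $|H|\le n$,
\begin{equation}\label{freq}
\pi_k(\w^H)=\frac{J}{K-|H|}+O(K^{-2})\quad(k\notin H),\qquad \pi_{kl}(\w^\emptyset)\le\pi^2+O(K^{-2})\quad(k\ne l).
\end{equation}

\emph{Part (ii): choice of the weights.} Take a positive system and rescale so that $\|\nu\|=1$. Put
\[
g_k=\sum_lG_{kl},\qquad g_k'=g_k-G_{kk},\qquad g'=\sum_kg_k',\qquad c_1=\delta^3/12 .
\]
Then $\sum_kg_k=1$, and $d_k=g_k$ is feasible in (\ref{index}). Let $B=\{k:g_k'\ge c_1g_k\}$. This set includes every layer with $v_k=0$. We distinguish three cases.

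\emph{Case 1: $g'\ge c_1n/(12K)$.} The identity in (\ref{ht}), the bounds (\ref{freq}) and $G_{kl}\ge0$ give $x(\w^\emptyset)\le(r-1)(1-g')+O(K^{-2})$. Since $r-1\ge\delta$, Lemma \ref{lem1}(ii) yields
\[
R(\w^\emptyset)\le\frac{r-1}{4}-\frac{\delta c_1n}{48K}+O(K^{-2}).
\]

In the other two cases $g'<c_1n/(12K)$, and therefore $\sum_{k\in B}g_k\le n/(12K)$.

\emph{Case 2: $|B|>n$.} Choose $H\subset B$ with $|H|=n$, and let $\w=(\w^\emptyset+\w^H)/2$. Up to $O(K^{-2})$, the value of $\pi_k(\w)$ is $\pi/2$ on $H$ and at least $\pi\{1+n/(2K)\}$ elsewhere. We have $(1+u/2)^{-1}\le1-u/3$ for $0\le u\le1$. The inequality in (\ref{ht}) thus gives
\[
x(\w)\le2r\,\frac{n}{12K}+r\Big(1-\frac{n}{3K}\Big)-1+O(K^{-2}).
\]
Hence $R(\w)\le(r-1)/4-n/(24K)+O(K^{-2})$.

\emph{Case 3: $|B|\le n$.} Use $\w^B$. For a candidate $S$ that avoids $B$, write $\Pi_S\nu=\sum_{k\in S}(1+\eta_k)v_k$. The normal equations are
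\[
\sum_{l\in S}G_{kl}\eta_l=\sum_{l\notin S}G_{kl},\qquad k\in S .
\]
At an index $k$ that maximizes $|\eta_k|$, they imply $(G_{kk}-g_k')|\eta_k|\le g_k'$. As $g_k'<c_1g_k$, all $|\eta_k|$ are at most $c_1/(1-2c_1)\le2c_1$. The averaged fit is therefore $\sum_{k\notin B}p_kv_k$, with $|p_k-\pi_k(\w^B)|\le2c_1$. By (\ref{freq}), $|1-p_k|\le1-\pi+3c_1$ for large $K$. Feasibility of $d_k=g_k$ now gives
\[
R(\w^B)\le(1-\pi+3c_1)^2+\frac{n}{12K}\le(1-\pi)^2+6c_1+\frac{\delta^3}{12}=(1-\pi)^2+\frac{7\delta^3}{12}.
\]
Moreover,
\[
\frac{r-1}{4}-(1-\pi)^2=\frac{(1-\pi)(2\pi-1)^2}{4\pi}\ge\delta^3 .
\]
Hence $R(\w^B)\le(r-1)/4-\delta^3/3\le(r-1)/4-n/(3K)$.

In each case, the loss is below $(r-1)/4=(K-J)/(4J)$ by a multiple of $n/K$ that depends only on $\delta$, up to $O(K^{-2})$. For large $K$ we have $n\ge(\delta^3/2)\log M$. This proves the left-hand inequality in (\ref{gain}).
\end{proof}

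\begin{proof}[\bf Proof of Theorem \ref{thm5}]
Put $\zeta_0=D\{h+(Th)^{-1/2}\}$ and $P'=\max(P,1)$. We may assume that $\varrho>0$. Constants $c$ and $C$ depend only on the quantities fixed in the assumptions.

\emph{Step 1: moments.} The normalized layers are row-stochastic, so recursion (\ref{model}) is a contraction with factor $\varrho$ in the norm $\sup_{i,s}(\E y_{i,s}^4)^{1/4}$. Hence all regressors have bounded fourth moments. Compare the process with one that uses the same $u_{i,s}$, but whose coefficients and volatilities are shifted in time. The contraction shows that every entry of $\Sigma_s-\Sigma_t$ is at most $C|s-t|/T$ in absolute value. By induction on $j$, replacing the vector $u_{s-j}$ by an independent copy changes $y_{i,s}$ by at most $C\varrho^{j/P'}$ in $L^4$.

\emph{Step 2: weighted sums.} Let $\widehat\Sigma_s=N^{-1}\Z_{s-1}^\top\Z_{s-1}$ and $\widehat g_s=N^{-1}\Z_{s-1}^\top\epsilon_s$. Let $\chi_s$ be an entry of $\widehat\Sigma_s-\Sigma_s$ or of $\widehat g_s$, and let ${\cal F}_s$ be generated by $u_s,u_{s-1},\ldots$. As in \citet{W05}, write
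\[
\chi_s=\sum_{j\ge0}\big\{\E[\chi_s\mid{\cal F}_{s-j}]-\E[\chi_s\mid{\cal F}_{s-j-1}]\big\}.
\]
The $j$-th term is the conditional mean, given ${\cal F}_{s-j}$, of the change in $\chi_s$ under the replacement in Step 1. Its $L^2$ norm is thus at most $C\varrho^{j/P'}$. For each $j$, these terms are martingale differences in $s$.

Let ${\cal I}=\{1\le s\le T:|s-t|\le2Th\}$. By Doob's inequality and summation over $j$, the largest absolute partial sum of $\chi_s$ on ${\cal I}$ has $L^2$ norm at most $C(Th)^{1/2}$. Sum the squares over the entries, use Step 1 for $\Sigma_s-\Sigma_t$, and sum by parts. This gives
\begin{equation}\label{sums}
\Big\|\frac1{Th}\sum_{s\in{\cal I}}\varphi_s(\widehat\Sigma_s-\Sigma_t)\Big\|_{\sf F}+\Big|\frac1{Th}\sum_{s\in{\cal I}}\varphi_s\widehat g_s\Big|=O_P(\zeta_0),
\end{equation}
simultaneously for all sequences $(\varphi_s)$ whose supremum norm and total variation are bounded by a given constant. The drift $\delta_s=\Z_{s-1}(\theta_s-\theta_t)$ satisfies $\E|\delta_s|^2\le CNh^2$ on ${\cal I}$. Hence
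\begin{equation}\label{drift}
(NTh)^{-1}\sum_{s\in{\cal I}}|\delta_s|^2=O_P(h^2).
\end{equation}

\emph{Step 3: the candidate estimators.} Let $\theta^{(m)}$ be the coefficient vector of $\Pi_{A_m}\mu_t$, and put $d^{(m)}=\theta_t-\theta^{(m)}$. Write $|a|_\Sigma^2=a^\top\Sigma_ta$. The vector $\Sigma_td^{(m)}$ vanishes on $A_m$, and
\[
\kappa|d^{(m)}|^2\le|d^{(m)}|_\Sigma^2\le|\theta_t|^2_\Sigma\le C .
\]

Fix $s'$ with $1\le s'\le T$ and $|s'-t|\le Th$. Let $\Gamma$ be the local linear design matrix of candidate $m$ at $s'$, divided by $NTh$. By (\ref{sums}), $\Gamma=\Omega_{s'}\otimes(\Sigma_t)_{A_m}+O_P(\zeta_0)$ in operator norm, uniformly in $m$ and $s'$. Here $\Omega_{s'}$ is the $2\times2$ matrix of discrete kernel moments. Its eigenvalues are bounded away from zero, because at least one half of the kernel window lies in the sample. With probability tending to one, we therefore have $\Gamma\succeq cI_2\otimes(\Sigma_t)_{A_m}$ for all $m$ and $s'$.

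Now decompose
\[
\Y_s-\Z_{s-1}\theta^{(m)}=(\Z_{s-1}d^{(m)}+\epsilon_s)+\delta_s .
\]
The normalized score of the term in parentheses has norm $O_P(\zeta_0)$, by (\ref{sums}) and the vanishing of $\Sigma_td^{(m)}$ on $A_m$. Its least-squares coefficient thus has $\Gamma$-norm $O_P(\zeta_0)$. The least-squares coefficient of $\delta_s$ has $\Gamma$-norm $O_P(h)$, by (\ref{drift}) and because projection does not increase norms. Consequently,
\begin{equation}\label{est}
\max_m\max_{s'}\big|\widehat\theta^{(m)}_{s'}-\theta^{(m)}\big|_\Sigma=O_P(\zeta_0).
\end{equation}

\emph{Step 4: the losses.} Put $d(\w)=\sum_mw^md^{(m)}$, so that $\ell_t(\w)=|d(\w)|^2_\Sigma$. Define $\Delta_s(\w)$ by
\[
\mu_s-\Z_{s-1}\widehat\theta_s(\w)=\Z_{s-1}d(\w)+\Delta_s(\w).
\]
We have $n_t\asymp NTh$ and $\E\,{\rm tr}(\widehat\Sigma_s)\le CD$. Thus (\ref{drift}) and (\ref{est}) give
\[
\sup_\w n_t^{-1}\sum_s\calK_{s,t}|\Delta_s(\w)|^2=O_P(D\zeta_0^2)=O_P(\zeta^2).
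\]
By (\ref{sums}), $n_t^{-1}\sum_s\calK_{s,t}|\Z_{s-1}d(\w)|^2=\ell_t(\w)+O_P(\zeta_0)$ uniformly in $\w$. The Cauchy--Schwarz inequality yields the claim for $L_t$. The claim for $L_t^{\rm out}$ follows from (\ref{est}) at $s'=t$, together with $|\theta_{t+1}-\theta_t|_\Sigma\le C/T$ and $\|\Sigma_{t+1}-\Sigma_t\|_{\sf F}\le CD/T$.

Finally, the criterion (\ref{ptvma}) divided by $n_t$ equals
\[
n_t^{-1}\sum_s\calK_{s,t}|\epsilon_s|^2+L_t(\w)+\frac2{n_t}\sum_s\calK_{s,t}\,\epsilon_s^\top\{\Z_{s-1}d(\w)+\Delta_s(\w)\}+O\Big(\frac{\lambda D}{NTh}\Big).
\]
The first term is $O_P(1)$ and does not depend on $\w$. The third is $O_P(\zeta)$ uniformly in $\w$, by (\ref{sums}) and the Cauchy--Schwarz inequality. Comparing $\widehat\w_t$ with a minimizer of $\ell_t$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ando and Li(2014)]{AL14} Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. {\em Journal of the American Statistical Association}, 109, 254--265.

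\bibitem[Chamberlain and Leamer(1976)]{CL76} Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. {\em Journal of the Royal Statistical Society, Series B}, 38, 73--84.

\bibitem[Cui and Yang(2026)]{CY26} Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

\bibitem[Elliott et al.(2013)]{EGT13} Elliott, G., Gargano, A. and Timmermann, A. (2013). Complete subset regressions. {\em Journal of Econometrics}, 177, 357--373.

\bibitem[Frongillo et al.(2025)]{FMNW25} Frongillo, R., Monroe, M., Neyman, E. and Waggoner, B. (2025). Robust forecast aggregation via additional queries. arXiv:2512.05271.

\bibitem[Hansen(2007)]{H07} Hansen, B. E. (2007). Least squares model averaging. {\em Econometrica}, 75, 1175--1189.

\bibitem[Horvitz and Thompson(1952)]{HT52} Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. {\em Journal of the American Statistical Association}, 47, 663--685.

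\bibitem[Krogh and Vedelsby(1995)]{KV95} Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. {\em Advances in Neural Information Processing Systems}, 7, 231--238.

\bibitem[Leamer and Chamberlain(1976)]{LC76} Leamer, E. E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. {\em Journal of the Royal Statistical Society, Series B}, 38, 85--94.

\bibitem[LeJeune et al.(2020)]{LJB20} LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. {\em Proceedings of Machine Learning Research}, 108, 3525--3535.

\bibitem[Li et al.(2026)]{LSW26} Li, D., Sun, Y. and Wu, B. (2026). Time-varying model averaging of multi-layer network vector autoregressions. arXiv:2606.25292.

\bibitem[Lions(1988)]{L88} Lions, P.-L. (1988). On the Schwarz alternating method. I. In {\em First International Symposium on Domain Decomposition Methods for Partial Differential Equations}, 1--42. SIAM.

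\bibitem[Lov\'asz(1975)]{Lo75} Lov\'asz, L. (1975). On the ratio of optimal integral and fractional covers. {\em Discrete Mathematics}, 13, 383--390.

\bibitem[Neyman and Roughgarden(2022)]{NR22} Neyman, E. and Roughgarden, T. (2022). Are you smarter than a random expert? The robust aggregation of substitutable signals. {\em Proceedings of the 23rd ACM Conference on Economics and Computation}. arXiv:2111.03153.

\bibitem[Peng and Yang(2022)]{PY22} Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. {\em Journal of Econometrics}, 229, 246--262.

\bibitem[Pisier(1981)]{P81} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e 5. \'Ecole Polytechnique.

\bibitem[Sun et al.(2021)]{SHLWZ21} Sun, Y., Hong, Y., Lee, T.-H., Wang, S. and Zhang, X. (2021). Time-varying model averaging. {\em Journal of Econometrics}, 222, 974--992.

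\bibitem[Sun et al.(2023)]{SHWZ23} Sun, Y., Hong, Y., Wang, S. and Zhang, X. (2023). Penalized time-varying model averaging. {\em Journal of Econometrics}, 235, 1355--1377.

\bibitem[Wu(2005)]{W05} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. {\em Proceedings of the National Academy of Sciences}, 102, 14150--14154.

\bibitem[Zhang and Yu(2018)]{ZY18} Zhang, X. and Yu, J. (2018). Spatial weights matrix selection and model averaging for spatial autoregressive models. {\em Journal of Econometrics}, 203, 1--18.

\bibitem[Zhu et al.(2017)]{ZPLLW17} Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. {\em Annals of Statistics}, 45, 1096--1123.

\end{thebibliography}

\end{document}
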